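# A Short Proof of Consistency for the Lepage Change Point Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in location or scale can be located by maximising a Lepage statistic, built from Mann–Whitney and Mood components, over the splits of a sequence. Ross (2021) showed that this estimator is consistent whenever one of the two population contrasts is nonzero. We give a shorter, self-contained proof. If an earlier split scores at least as well as the true one, then the ratio of their positions is bounded below by a ratio of squared norms of two average rank scores. Both averages lie within the first segment and have the same nonzero limit, which forces the ratio of positions to one. The only limit theorem used is the strong law of large numbers for bounded i.i.d. variables. The proof also shows that the search range need not be trimmed.

## 1 Introduction

In the single change point problem we observe independent variables $Y_1,\ldots,Y_n$ with

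$$
Y_1,\ldots,Y_\tau\sim F,\qquad Y_{\tau+1},\ldots,Y_n\sim G,\qquad \tau/n\to\theta\in(0,1), \tag{1}
$$

and wish to estimate $\tau=\tau_n$. The distributions $F$ and $G$ are fixed and continuous, but otherwise unknown. The WBS-Lepage procedure of Ross (2021) chooses its splits by maximising a rank statistic of the type introduced by Lepage (1971). The main theorem of that paper, its Proposition 2, states that the single-split estimator is consistent under (1).

Nonparametric estimators of this kind go back to Darkhovskh (1976) and Carlstein (1988). Dümbgen (1991) placed them in a common framework, and Gombay and Hušková (1998) studied estimators formed from rank scores. Two styles of consistency proof are relevant here.

First, one can find the uniform limit of the whole criterion and show that it peaks at $\theta$. Ross (2021) takes this route. He computes the drift of both components on both sides of the change. He then appeals to uniform convergence of the pooled empirical distribution, uniform laws for rank-score partial sums, and the argmax theorem. Matteson and James (2014) treat an energy statistic in a similar way, obtaining the uniformity from a strong law.

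Secondly, one can start from the fact that the criterion is at least as large at the estimate as at the true change point. Ben Hariz, Wylie and Zhang (2007) do this for a broad class of estimators and dependent sequences. They separate the criterion into a mean curve and a noise process, and control the noise by a maximal inequality on dyadic blocks.

The present paper borrows the comparison with the true split from the second approach, and uses a strong law in the spirit of Matteson and James. Approximating ranks by values of the pooled distribution function is classical (Chernoff and Savage, 1958), and the population identity in (5) below also appears in Ross's proof. The simplification comes from writing the comparison as a ratio of two averages from the same segment. Their common limit cancels, so there is no limiting curve to derive or maximise. We never approximate the statistic at a split whose left sample contains both distributions.

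Section 2.1 defines the estimator, Section 2.2 gives the comparison, and Section 2.3 proves consistency. Appendix A, which is not needed for that proof, obtains a rate from the same comparison.

## 2 Methodology

### 2.1 Estimating a Single Change Point

Let $n\ge3$ and let $r_i$ be the rank of $Y_i$ in the full sequence. Almost surely there are no ties. For $1\le k<n$, the Mann–Whitney and Mood statistics are

$$
U^k=\sum_{i\le k}r_i-\frac{k(k+1)}2,\qquad M^k=\sum_{i\le k}\Big(r_i-\frac{n+1}2\Big)^2 .
$$

Standardising by their null moments and adding the squares gives the Lepage statistic

$$
L^k=\frac{\{U^k-k(n-k)/2\}^2}{k(n-k)(n+1)/12}+\frac{\{M^k-k(n^2-1)/12\}^2}{k(n-k)(n+1)(n^2-4)/180}.
$$

Fix $\varepsilon\ge0$ with $\varepsilon<\theta<1-\varepsilon$. Let $\hat\tau$ be any maximiser of $L^k$ over those $k\in\{1,\ldots,n-1\}$ with $\varepsilon n\le k\le(1-\varepsilon)n$. Ross (2021) requires $\varepsilon>0$, while $\varepsilon=0$ gives the untrimmed search.

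Put $H=\theta F+(1-\theta)G$, and let $X_F\sim F$ and $X_G\sim G$ be independent. The two population contrasts are

$$
\delta_U=\Pr(X_F>X_G)-\tfrac12,\qquad \delta_M=A_F-A_G,
$$

where $A_F=E[\{H(X_F)-\frac12\}^2]$ and $A_G=E[\{H(X_G)-\frac12\}^2]$.

### 2.2 Comparing a Split with the True Change Point

We handle the two components together. Let $x_i=\{r_i-(n+1)/2\}/n$, and for $|x|\le\frac12$ define the vector score

$$
\phi_n(x)=\left(\sqrt{\frac{12n}{n+1}}\;x,\ \ \sqrt{\frac{180n^3}{(n+1)(n^2-4)}}\,\Big(x^2-\frac{n^2-1}{12n^2}\Big)\right).
$$

The coefficients converge, so $\phi_n$ tends uniformly to the Lipschitz function

$$
\phi(x)=\big(\sqrt{12}\,x,\ \sqrt{180}\,(x^2-\tfrac1{12})\big).
$$

In particular, the Euclidean norms $\|\phi_n(x)\|$ are bounded by an absolute constant $B$. Since the ranks are a permutation of $1,\ldots,n$, we also have $\sum_{i\le n}\phi_n(x_i)=0$.

In this notation the definition of $L^k$ reads

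$$
L^k=\frac{nk}{n-k}\,\|m_k\|^2,\qquad m_k=\frac1k\sum_{i\le k}\phi_n(x_i). \tag{2}
$$

When $k\le\tau$ we have $n-k\ge n-\tau$, and therefore

$$
k\le\tau\ \text{ and }\ L^k\ge L^\tau\quad\Longrightarrow\quad k\,\|m_k\|^2\ge\tau\,\|m_\tau\|^2. \tag{3}
$$

Thus a split well before $\tau$ can win only if its average score is appreciably larger in norm than $m_\tau$.

### 2.3 Theoretical properties

We first show that long averages within the first segment share one limit, even when their length is chosen by looking at the data.

**Proposition 1 (Averages within the first segment).** *Under (1), let $K=K_n$ be any random index in $\{1,\ldots,\tau\}$ with $n/K=O_p(1)$. Then*

$$
m_K\xrightarrow{p}v:=(1-\theta)\big(\sqrt{12}\,\delta_U,\ \sqrt{180}\,\delta_M\big).
$$

*Proof.* For $i\le\tau$ put $z_i=H(Y_i)-\frac12$, and let $w_k=k^{-1}\sum_{i\le k}\phi(z_i)$. By the triangle inequality,

$$
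\|m_K-w_K\|\le\frac nK\,R_n,\qquad R_n=\frac1n\sum_{i\le\tau}\|\phi_n(x_i)-\phi(z_i)\|. \tag{4}
$$

Given $Y_i=y$, the variable $r_i-1$ is a sum of independent indicators, with mean $(\tau-1)F(y)+(n-\tau)G(y)$ and variance at most $n/4$. Bounding the error by its standard deviation plus its absolute bias gives

$$
E|x_i-z_i|=\frac1nE\big|r_i-\tfrac12-nH(Y_i)\big|\le\frac1{2\sqrt n}+\frac1{2n}+\Big|\frac\tau n-\theta\Big|.
$$

As $\phi_n\to\phi$ uniformly and $\phi$ is Lipschitz, $ER_n\to0$. Hence $m_K-w_K\xrightarrow{p}0$ by (4).

The vectors $\phi(z_i)$ are bounded and i.i.d., with a law that does not depend on $n$. Their mean is $v$, because

$$
Ez_i=\tfrac\theta2+(1-\theta)(\tfrac12+\delta_U)-\tfrac12=(1-\theta)\delta_U,
$$

$$
Ez_i^2-\tfrac1{12}=A_F-\{\theta A_F+(1-\theta)A_G\}=(1-\theta)\delta_M. \tag{5}
$$

Here we used that $F(X_F)$ is uniform on $(0,1)$, as is $H(X)$ for $X\sim H$.

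Let $w_1^*,w_2^*,\ldots$ be the running means of an infinite i.i.d. sequence with this same law. For any $\eta>0$ and any integer $N\ge1$,

$$
\Pr(\|w_K-v\|>\eta)\le\Pr(K<N)+\Pr\Big(\sup_{k\ge N}\|w_k^*-v\|>\eta\Big).
$$

For fixed $N$ the first term vanishes as $n\to\infty$. The second does not depend on $n$, and vanishes as $N\to\infty$ by the strong law of large numbers. So $w_K\xrightarrow{p}v$. ∎

**Proposition 2 (Consistency of the Lepage estimator).** *Under (1), if $\delta_U^2+\delta_M^2>0$, then $\hat\tau/n\xrightarrow{p}\theta$, however ties between maximisers are resolved.*

*Proof.* The hypothesis says that $v\ne0$, and Proposition 1 gives $m_\tau\xrightarrow{p}v$. Take $n$ large enough that $\tau$ lies in the search range, and put $K=\min(\hat\tau,\tau)$. Then $L^K\ge L^\tau$, so (3) applies with $k=K$.

If $\varepsilon>0$, then $K/n\ge\varepsilon$. If $\varepsilon=0$, then (3) gives $K/n\ge(\tau/n)\|m_\tau\|^2/B^2$, and this bound converges in probability to a positive constant. In either case $n/K=O_p(1)$, so Proposition 1 also gives $m_K\xrightarrow{p}v$. In particular $m_K\neq0$ with probability tending to one, and by (3),

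$$
1\ \ge\ \frac K\tau\ \ge\ \frac{\|m_\tau\|^2}{\|m_K\|^2}\ \xrightarrow{p}\ 1 .
$$

Hence $(\tau-\hat\tau)_+/n\xrightarrow{p}0$.

Now reverse the sequence. The scores sum to zero, so by (2) the reversed statistic at $n-k$ equals $L^k$. The search range is symmetric, so $n-\hat\tau$ is a maximiser for the reversed data. These data satisfy (1) with $(G,F,n-\tau,1-\theta)$ in place of $(F,G,\tau,\theta)$, which preserves $H$ and changes only the signs of the contrasts. The bound just proved therefore gives $(\hat\tau-\tau)_+/n\xrightarrow{p}0$. Since $\tau/n\to\theta$, the result follows. ∎

With $\varepsilon>0$, this is exactly Proposition 2 of Ross (2021).

## 3 Conclusion

Consistency of the Lepage estimator follows from the comparison (3), the mean and variance of a single rank, and the ordinary strong law. The dependence of the selected split on the data is easy to handle. The error $R_n$ in (4) does not involve the split, and a convergent sequence of running means is close to its limit at every large index. These two observations replace the Glivenko–Cantelli theorem and the uniform laws for rank-score sums, while (3) replaces the limiting criterion and the argmax theorem.

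The case $\varepsilon=0$ is of some practical interest, since WBS-Lepage searches over every split of each sampled interval. Like the original theorem, our result concerns one change point, and does not address the recursive procedure for several changes.

## Appendix A: A rate from the same comparison

Errors of order $O_p(1)$ are familiar for nonparametric change point estimators (Dümbgen, 1991; Ben Hariz et al., 2007). We record how this order follows from (3). The argument is conditional on the signal observed at the true split, as is the localisation bound of Ghoshal et al. (2026) for a run statistic.

We use the following inequality of Hoeffding (1963, Theorems 2 and 4). If $T$ is the sum of $h$ draws without replacement from a finite population in $[-B,B]$, then

$$
\Pr(|T-ET|\ge t)\le2\exp\{-t^2/(2hB^2)\},\qquad t\ge0 .
$$

**Proposition 3 (Bounded localisation error).** *Under the assumptions of Proposition 2, $\hat\tau-\tau=O_p(1)$.*

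*Proof.* Condition on the unordered set $\mathcal R=\{r_1,\ldots,r_\tau\}$. This fixes $m_\tau$ and leaves these ranks in uniformly random order. For $k<\tau$, put $h=\min(k,\tau-k)$ and

$$
D_k=k(m_k-m_\tau)=\sum_{i\le k}\{\phi_n(x_i)-m_\tau\}=-\sum_{k<i\le\tau}\{\phi_n(x_i)-m_\tau\}.
$$

Up to sign, $D_k$ is a centred sum of $h$ draws without replacement. If $L^k\ge L^\tau$, then (3) and the triangle inequality give

$$
\|D_k\|^2\ge k(\sqrt\tau-\sqrt k)^2\|m_\tau\|^2\ge\frac{k(\tau-k)^2}{4\tau}\|m_\tau\|^2\ge\frac{h(\tau-k)}8\|m_\tau\|^2 .
$$

One of the two squared coordinates of $D_k$ is then at least half this large, so Hoeffding's inequality yields

$$
\Pr(L^k\ge L^\tau\mid\mathcal R)\le4\exp\{-(\tau-k)\|m_\tau\|^2/(32B^2)\}.
$$

Once $\tau$ lies in the search range, summing over $k$ gives, for every integer $d\ge1$,

$$
\Pr(\hat\tau\le\tau-d)\le\Pr\big(\|m_\tau\|^2<\tfrac12\|v\|^2\big)+4\sum_{j\ge d}\exp\{-j\|v\|^2/(64B^2)\}.
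$$

The first term tends to zero by Proposition 1. The second does not depend on $n$, and tends to zero as $d\to\infty$. Reversing the sequence handles the other tail. ∎
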